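\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Polylogarithmically Slow Convergence to Capacity in Vector Linear Network Coding and in Sum-Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of a vector linear solution of a network depends jointly on the characteristic of the field and on the message dimension $d$. In the familiar examples, however, a badly chosen dimension costs only $O(1/d)$ in rate. We show that the dimension can remain an obstacle when a small loss of rate is accepted, and that the characteristic can decide whether this happens. For every finite or co-finite set $P$ of primes, we construct a network with four sources whose linear coding capacity is $1$ over every finite field. If the characteristic lies in $P$, the network has a scalar linear solution. Otherwise, the best linear rate at message dimension $d$ falls short of $1$ by $\Omega(1/\log^4 d)$ and by $O(1/\log d)$, uniformly in the field. Thus a linear code of rate $1-\varepsilon$ needs message dimension $2^{\Omega(\varepsilon^{-1/4})}$. For sum-networks over prime fields we obtain the same behaviour for all codes, linear or not: we construct a sum-network of capacity $1$ for which, over each fixed $\F_p$ with $p\notin P$, the rate loss and the error probability cannot both be $o(1/\log^4 d)$. We also exhibit a network on which linear codes approach the capacity over every finite field, but need $\Omega(d/\log^4 d)$ redundant symbols per edge where a non-linear code needs at most two. The main tool is an exponential lower bound, valid over every field, on the dimension of a space carrying many copies of the $2\times2$ matrix algebra that commute up to small rank.
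\end{abstract}

\section{Introduction}
The coding capacity of a network \cite{ahlswede} is a supremum over codes with arbitrarily long messages. This paper asks how long the messages must be before a rate close to the capacity becomes available. The question is easy for multicast networks, where a scalar linear code over a large enough field attains the capacity \cite{li}. It is also easy for routing, whose capacity is attained at a finite message dimension \cite{cannons}. Whenever some code attains the capacity, repeating that code gives a rate within $O(1/d)$ of the capacity at message dimension $d$.

For general demands, linear solvability depends on the message dimension \cite{medard} and on the characteristic \cite{insuff,poly}. Das and Rai \cite{das} showed that the two dependencies interact: the set of characteristics over which a network is linearly solvable can grow or shrink as the dimension increases. K\"uhne \textit{et al.} \cite{kpy} found a matroid whose multilinear representations in characteristic $p$ need a dimension divisible by $p$. Since solvability is undecidable \cite{ky,ctli}, the size of the smallest exact solution admits no computable bound in terms of the size of the network. In contrast, the linear coding capacity over a finite field depends only on the characteristic \cite{connelly}. Das and Rai concluded that the field and the dimension must be chosen together if this capacity is to be attained.

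These results concern exact solutions. They leave open whether the dimension still matters to a designer who gives up a small fraction $\varepsilon$ of the rate. Dougherty \textit{et al.} \cite{unach} constructed a network whose capacity is never attained, but a bounded number of extra symbols on each edge solves it. Sun \cite{sun} recently showed that the conic hull of the rank vectors of $20$ subspaces is not closed. His limit point is likewise approached by arrangements that violate the defining conditions in just one dimension. We know of no earlier example of a fixed network for which, over a finite field, the dimension needed to come within $\varepsilon$ of the linear coding capacity grows faster than every power of $1/\varepsilon$.

The closest earlier results concern unitary matrices. Slofstra \cite{slofstra} constructed a finitely presented group whose non-trivial $\varepsilon$-approximate unitary representations need dimension $\exp(\varepsilon^{-\Omega(1)})$. Ji \textit{et al.} \cite{jlv} obtained a bound of this form for a non-local game, and Douglas and Mghirbi \cite{douglas} obtained nearly exponential bounds for permutation approximations of amenable groups. Slofstra's plan is to derive many approximate Clifford relations from finitely many equations, and then to apply the Gowers--Hatami stability theorem \cite{gh}. We follow the first half of this plan. The second half uses averaging in an inner product space. The errors of a linear network code are measured by rank, as in the theory of linear sofic approximation \cite{ap,ac}, and an average of many matrices of small rank can have full rank. A different argument is therefore needed. The recent constructions of groups that are not $\mathbb{C}$-linear sofic \cite{nonsofic} and of Gaussian networks with uncomputable capacity \cite{gaussian} also pass through Hilbert space.

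We consider in addition sum-networks \cite{rai}, in which every terminal demands the sum of all messages. Linear codes have been natural for such problems since the work of K\"orner and Marton \cite{km}, and sumset inequalities have been used to bound non-linear codes for them \cite{sun2}. We use the polynomial Freiman--Ruzsa theorem of Gowers \textit{et al.} \cite{ggmt} to carry our bound from linear codes to all codes.

\subsection{Notations}
The letter $\F$ denotes a finite field, and $\log$ is to base $2$. We write $[g,h]=gh-hg$, and $g\approx_r h$ if $\rank(g-h)\le r$. The following facts are used without comment. Errors in rank add when matrices are added or multiplied. If $g\approx_r h$ and both are invertible, then $g^{-1}\approx_r h^{-1}$. A square matrix whose kernel has dimension $r$ is within rank $r$ of an invertible matrix. Constants in $O(\cdot)$ never depend on the dimension. They depend on the field only when this is shown by a subscript, as in $O_p(\cdot)$.

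\subsection{Our Contributions}
For each finite or co-finite set $P$ of primes, we construct a network whose linear coding capacity is $1$ over every finite field (Theorem~\ref{main:1}). Message dimension $1$ attains the capacity in the characteristics belonging to $P$. In every other characteristic, the least message dimension of a linear solution of rate at least $1-\varepsilon$ lies between $2^{\Omega(\varepsilon^{-1/4})}$ and $2^{O(1/\varepsilon)}$, however large the field is.

We then construct a sum-network with the same behaviour over prime fields, for which the lower bound covers non-linear codes and codes with a small probability of error (Theorem~\ref{main:2}).

Two separations follow. Even on a network where linear codes approach the capacity over every finite field, non-linear codes can reduce the required message dimension from $2^{\Omega(\varepsilon^{-1/4})}$ to $O(1/\varepsilon)$ (Corollary~\ref{main:3}). Sufficiently large non-commutative rings have the same advantage over all finite commutative rings (Corollary~\ref{main:4}).

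All the lower bounds come from Theorem~\ref{key}: if $N$ copies of the $2\times2$ matrix algebra on a space of dimension $D$ commute up to rank $D/(100N^2)$, then $D\ge 2^N/5$. Its proof is a coding argument. We store $2^N$ random bits in one subspace, in a monotone way, and show that most of them can be read back.

\subsection{Organization of the paper}
Section~\ref{sec:def} fixes the coding model. Section~\ref{sec:net} describes two systems of matrix equations and the networks built from them. The main results are stated and derived in Section~\ref{sec:main}, and Section~\ref{sec:con} lists open problems. Appendix~\ref{app:key} proves the dimension bound. The remaining appendices prove the converse lemmas of Section~\ref{sec:net}.

\section{Vector Linear Network Coding and Sum-Networks}\label{sec:def}
A network is a finite directed acyclic graph with designated sources and terminals. In a $(d,n)$ code over a finite alphabet, every source generates a message of $d$ symbols and every edge carries $n$ symbols. We call $d$ the message dimension and $d/n$ the rate. An edge leaving a source carries a function of that source's message. Any other edge carries a function of the vectors entering its tail. Each terminal applies a decoding function to the vectors it receives.

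In an ordinary network a terminal demands some of the messages. In a sum-network the alphabet is a field and every terminal demands the sum of all messages. A code is a solution if every demand is met for all values of the messages. The error probability of a code is the probability that some demand is not met when the messages are independent and uniform.

A code over a field or a ring is linear if all its encoding and decoding functions are given by matrices over that field or ring. A linear $(d,d)$ solution is a $d$-dimensional vector linear solution in the sense of \cite{das}, and a linear $(1,1)$ solution is a scalar linear solution. The coding capacity is the supremum of the rates of solutions. The linear coding capacity over $\F$ is the supremum over linear solutions. We write $\ell(\N,\F,d)$ for the least $n$ such that $\N$ has a linear $(d,n)$ solution over $\F$.

\section{Constituent Systems and Networks}\label{sec:net}
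\begin{definition}
A system $\Sigma$ is a finite set of polynomial equations with integer coefficients in non-commuting unknowns. If $d\times d$ matrices over $\F$ are substituted for the unknowns, the defect of the substitution is the largest rank of the difference between the two sides of an equation. The least possible defect is denoted by $\delta(\Sigma,\F,d)$.
\end{definition}

\subsection{The two-tape system $\Sigma_0$}
The unknowns of $\Sigma_0$ are $e,s,w,\tau,\bar\tau,t,\bar t$, and its equations are
\begin{align}
&e^2=e,\qquad s^2=1,\qquad se+es=s,\label{E1}\\
&w^2=1,\qquad \tau\bar\tau=1,\qquad t\bar t=1,\label{E2}\\
&g\,(whw)=(whw)\,g\qquad\text{for all } g,h\in\{e,s,\tau\},\label{E3}\\
&te=et,\qquad ts=st,\qquad t\,(w\tau)=\tau t.\label{E4}
\end{align}
Throughout, $\sigma$ abbreviates $w\tau$.

\textit{Intuition}: Think of $\tau$ as moving a head along a tape of bits, of $e$ as reading the bit under the head, and of $s$ as flipping that bit. By \eqref{E3}, conjugation by $w$ produces a second, independent tape. The operator $\sigma$ visits the two tapes alternately. By \eqref{E4}, the interleaved tape looks like a single one, so no finite tape is long enough. Conjugation is used to force repeated doubling in \cite{sun} as well. Here the quantity that doubles is the number of bits on the tape.

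\begin{lemma}\label{lem:up}
For all $\F$ and all $d\ge2$, $\delta(\Sigma_0,\F,d)=O(d/\log d)$.
\end{lemma}
\begin{IEEEproof}
Fix $m\ge1$. Take the space whose basis consists of the states $(i,b;j,c)$, with $i,j\in\mathbb{Z}/m$ and $b,c\in\{0,1\}^{\mathbb{Z}/m}$. Its dimension is $D_m=m^24^m$. Let $\tau$ add $1$ to $i$, let $e$ multiply the state by $b_i$, let $s$ flip $b_i$, and let $w$ exchange $(i,b)$ with $(j,c)$. Then \eqref{E1}, \eqref{E3} and $w^2=1$ hold, and
\[
\sigma(i,b;j,c)=(j,c;i+1,b).
\]

Let $\Omega$ be the set of states with $i+j=0$. Both $\sigma$ and $\tau$ add $1$ to $i+j$. Hence every state is uniquely $\sigma^l\omega$, and also uniquely $\tau^l\omega'$, with $\omega,\omega'\in\Omega$ and $0\le l<m$. Starting from $(i,b;j,c)\in\Omega$, the cells under the head at times $l=0,\dots,m-1$ are the first $m$ terms of
\[
b_i,\,c_j,\,b_{i+1},\,c_{j+1},\dots\quad\text{for }\sigma,
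\qquad\qquad b_i,\,b_{i+1},\,b_{i+2},\dots\quad\text{for }\tau.
\]
In each list these $m$ cells are distinct. For each $(i,j)$, choose a permutation of the $2m$ cells that carries the first list to the second, in order. Moving the contents of the cells accordingly defines a bijection $\varphi$ of $\Omega$.

Put $t(\sigma^l\omega)=\tau^l\varphi(\omega)$, $\bar t=t^{-1}$ and $\bar\tau=\tau^{-1}$. By the choice of $\varphi$, the permutation $t$ commutes with $e$ and $s$. Also $t\sigma=\tau t$ on every state $\sigma^l\omega$ with $l<m-1$. So the defect is at most $D_m/m$.

For $d\ge16$, let $m=\lfloor(\log d)/4\rfloor$. Take the direct sum of $\lfloor d/D_m\rfloor$ copies of this substitution, and use zero matrices on the remaining coordinates. The defect is at most $d/m+m^2\sqrt d=O(d/\log d)$. For $d<16$, use $\delta\le d$.
\end{IEEEproof}

\begin{lemma}\label{lem:low}
There is an absolute constant $c_0>0$ such that $\delta(\Sigma_0,\F,d)\ge c_0\,d/\log^4 d$ for all $\F$ and all $d\ge2$.
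\end{lemma}
This is proved in Appendix~\ref{app:low}.

\subsection{The system $\Sigma_P$}
Let $P$ be a finite or co-finite set of primes. In the four equations of $\Sigma_0$ whose right side is $1$, replace that side by a new unknown $u$. If $P$ is finite, let $q$ be the product of its members and add the equation $q(1-u)=0$. If $P$ is co-finite, let $q$ be the product of the primes outside $P$ and add the equation $1-u=qv$, where $v$ is another new unknown. An empty product is $1$. Call the resulting system $\Sigma_P$.

\begin{lemma}\label{lem:P}
If the characteristic of $\F$ is in $P$, then $\delta(\Sigma_P,\F,d)=0$ for all $d$. Otherwise,
\[
\delta(\Sigma_P,\F,d)\le\delta(\Sigma_0,\F,d)\le2\,\delta(\Sigma_P,\F,d).
\]
\end{lemma}
\begin{IEEEproof}
In the first case set every unknown to $0$, except that $v=1/q$ when $P$ is co-finite. In the second case the added equation is, over $\F$, a non-zero multiple of $1-u=0$. Taking $u=I$ gives the left inequality. In a substitution of defect $r$ we have $u\approx_r I$, which gives the right inequality.
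\end{IEEEproof}

\subsection{Network $\N(\Sigma)$}\label{sub:N}
We now turn a system into a network. The method is the von Staudt construction, used for exact solvability in \cite{poly,kpy,ctli}. An approximate version for subspace arrangements appears in \cite{sun}. We need a version in which $n-d$ is proportional to the defect.

Call a system elementary if each equation has the form $c=ab$ or $c=a+b$, where $a,b,c$ are unknowns or the symbol $1$. Every system can be made elementary. Move the negative terms of each equation to the other side, add an unknown $0$ with the equation $0=0+0$, and name all partial products and partial sums by new unknowns. Finally, express the equality of two sides $a,c$ by $c=a+0$. In a substitution of defect $r$, each new unknown is within rank $O(r)$ of the expression that it names. So this rewriting changes $\delta$ by at most a constant factor. From now on $\Sigma$ is elementary, and constants may depend on $\Sigma$.

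A \emph{link} is an edge between two new nodes. Its tail is joined by incoming edges to a specified list of inputs, which are sources or heads of earlier links. A terminal is specified by a list of inputs and a demand. A link and the vector it carries have the same name.

The sources of $\N(\Sigma)$ are $x_1,x_2,x_3,z$. Its \emph{basic links} are as follows, where $a$ runs over the unknowns and the symbol $1$.
\begin{center}
\begin{tabular}{lll}
\hline
link & inputs & intended vector\\
\hline
$A_a$ & $x_1,x_2$ & $x_1-ax_2$\\
$B_a$ & $x_2,x_3$ & $x_2-ax_3$\\
$C_a$ & $x_1,x_3$ & $x_1-ax_3$\\
$G$, one for each equation $c=a+b$ & $x_1,x_2,x_3$ & $x_1-ax_2-bx_3$\\
\hline
\end{tabular}
\end{center}
The first input of a basic link is its \emph{leading} source, and the others are its \emph{trailing} sources.

Write $(Y\mid W)$ for the requirement that $Y$ be determined by the list $W$. We use the following requirements.
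\begin{itemize}
\item[(R1)] $(\text{leading source of }Y\mid Y,\ \text{trailing sources of }Y)$ for every basic link $Y$.
\item[(R2)] $(x_2\mid A_1,x_1)$ and $(x_3\mid B_1,x_2)$.
\item[(R3)] $(C_a\mid A_a,B_1)$ and $(C_a\mid A_1,B_a)$ for every $a$, and $(C_c\mid A_a,B_b)$ for every equation $c=ab$.
\item[(R4)] $(A_a\mid G,x_3)$, $(C_b\mid G,x_2)$ and $(C_c\mid G,B_1)$ for every equation $c=a+b$, with its link $G$.
\end{itemize}
For each requirement $(Y\mid W)$ in (R1) and (R2), add a terminal with inputs $W$ that demands $Y$. For each requirement $(Y\mid W)$ in (R3) and (R4), add a \emph{test link} $T$ with inputs $z,Y$, and two terminals. The first has inputs $T,W$ and demands $z$. The second has as inputs $T$, $z$ and the trailing sources of $Y$, and it demands the leading source of $Y$. This completes $\N(\Sigma)$.

\begin{lemma}\label{lem:Nup}
Every $(d,n)$ solution of $\N(\Sigma)$, linear or not, has $n\ge d$. Moreover, $\ell(\N(\Sigma),\F,d)\le d+\delta(\Sigma,\F,d)$.
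\end{lemma}
\begin{IEEEproof}
By (R1), a basic link is an injective function of its leading source once the trailing sources are fixed. Hence $n\ge d$.

Now take a substitution of defect $r$, and let $n=d+r$. Let the basic links carry their intended vectors, and let the connecting edges carry copies. Then (R1) and (R2) hold. For $(Y\mid W)$ in (R3) or (R4), the restriction of the linear map $Y$ to the kernel of $W$ is zero, or $(ab-c)x_3$, or $(a+b-c)x_3$. It therefore has rank at most $r$, and $Y$ is determined by $W$ and at most $r$ coordinates of $Y$. Let the test link carry these coordinates together with $z+Y$. Both of its terminals can then compute $Y$, and hence their demands.
\end{IEEEproof}

\begin{lemma}\label{lem:Nlow}
If $\N(\Sigma)$ has a linear $(d,n)$ solution over $\F$, then $\delta(\Sigma,\F,d)=O(n-d)$.
\end{lemma}
This is proved in Appendix~\ref{app:N}.

\subsection{Sum-network $\Sn(\Sigma)$}\label{sub:S}
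Start from $\N(\Sigma)$ and add four sources $x_1',x_2',x_3',y$. The construction has two stages.

In the first stage, for $i=2,3$, add a link $S_i$ with inputs $x_i,x_i'$, and a terminal with input $S_i$ that demands $x_i+x_i'$. For each basic link $Y$, add a link $Y'$ whose inputs are the primed copies of the inputs of $Y$. Add also a terminal whose inputs are $Y$, $Y'$ and the links $S_i$ for which $x_i$ is a trailing source of $Y$. It demands $x_j+x_j'$, where $x_j$ is the leading source of $Y$.

Every terminal, old or new, now demands the sum of some set $J$ of sources with $y\notin J$. In the second stage, give each such terminal one further input: a new link $M$ whose inputs are all the sources outside $J$. Change the demand of the terminal to the sum of all eight messages. For each $M$, add a \emph{checking terminal} whose inputs are $M$ and the sources in $J$, and which demands the same sum. The result is a sum-network $\Sn(\Sigma)$.

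\textit{Intuition}: The first stage poses a K\"orner--Marton problem for each basic link, and this forces the link to be nearly linear. In the second stage $y$ acts as a one-time pad, so that $M$ reveals almost nothing about the other messages.

\begin{lemma}\label{lem:Sup}
Every $(d,n)$ solution of $\Sn(\Sigma)$ has $n\ge d$. Moreover, $\ell(\Sn(\Sigma),\F,d)\le d+\delta(\Sigma,\F,d)$.
\end{lemma}
\begin{IEEEproof}
A checking terminal learns about $y$ only through $M$, so $n\ge d$. For the second claim, extend the code of Lemma~\ref{lem:Nup}. Let $Y'$ apply the same linear map as $Y$, and let $S_i$ and $M$ carry the sums of their inputs. Every demand of the first stage is met by linearity, and adding $M$ gives the total sum.
\end{IEEEproof}

\begin{lemma}\label{lem:Slow}
Let $p$ be a prime. If $\Sn(\Sigma)$ has a $(d,n)$ code over $\F_p$, not necessarily linear, with $n\ge d$ and error probability $\eta$, then
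\[
\delta(\Sigma,\F_p,d)=O_p(n-d+\eta d+1).
\]
\end{lemma}
This is proved in Appendix~\ref{app:S}.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{main:1}
Let $P$ be a finite or co-finite set of primes. There are a network $\N_P$ with four sources and constants $c_1,c_2>0$ such that the following hold for every finite field $\F$.
\begin{enumerate}
\item The coding capacity of $\N_P$ and its linear coding capacity over $\F$ both equal $1$.
\item If the characteristic of $\F$ is in $P$, then $\N_P$ has a scalar linear solution over $\F$.
\item If the characteristic of $\F$ is not in $P$, then for all $d\ge2$,
\[
c_1\,\frac{d}{\log^4 d}\ \le\ \ell(\N_P,\F,d)-d\ \le\ c_2\,\frac{d}{\log d}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\Sigma_P$ in elementary form and let $\N_P=\N(\Sigma_P)$. By Lemmas~\ref{lem:Nup} and~\ref{lem:Nlow}, $\ell(\N_P,\F,d)-d$ and $\delta(\Sigma_P,\F,d)$ agree up to a constant factor that depends only on $P$. Lemma~\ref{lem:P} now gives 2), and together with Lemmas~\ref{lem:up} and~\ref{lem:low} it gives 3). In either case linear rates tend to $1$. No solution has a larger rate, by Lemma~\ref{lem:Nup}.
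\end{IEEEproof}

\begin{remark}
Suppose that the characteristic is not in $P$, and let $0<\varepsilon<1/2$. A solution of rate at least $1-\varepsilon$ has $n-d\le2\varepsilon d$. If it is linear, then $d\ne1$, since a $(1,1)$ solution would give a $(2,2)$ solution. Hence $\log d\ge(c_1/2\varepsilon)^{1/4}$. Conversely, every $d\ge\max(2,2^{c_2/\varepsilon})$ admits a linear solution of rate at least $1-\varepsilon$.
\end{remark}

\begin{theorem}\label{main:2}
Let $P$ be a finite or co-finite set of primes. There is a sum-network $\Sn_P$ with eight sources whose coding capacity is $1$ over every prime field $\F_p$. If $p\in P$, it has a scalar linear solution over $\F_p$. If $p\notin P$, it has linear $(d,n)$ solutions with $n-d=O(d/\log d)$, and there are $c_p>0$ and $d_p$ with the following property. Every $(d,n)$ code over $\F_p$, linear or not, with $n\ge d\ge d_p$ and error probability $\eta$ satisfies
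\[
\frac{n-d}{d}+\eta\ \ge\ \frac{c_p}{\log^4 d}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Sn_P=\Sn(\Sigma_P)$. The capacity and the linear solutions come from Lemmas~\ref{lem:up}, \ref{lem:P} and~\ref{lem:Sup}. For $p\notin P$, Lemmas~\ref{lem:low}, \ref{lem:P} and~\ref{lem:Slow} give
\[
d/\log^4 d=O_p(n-d+\eta d+1).
\]
For large $d$ the term $1$ can be absorbed into the left side.
\end{IEEEproof}

\begin{remark}
A code with $n<d$ can be padded to one with $n=d$, so the theorem bounds its error probability too. In particular, for $p\notin P$ and any $a>0$, no sequence of codes for $\Sn_P$ over $\F_p$ with $d\to\infty$ has rate $1-O(d^{-a})$ and error probability $O(d^{-a})$. This happens although every edge is noiseless and the capacity equals a cut bound.
\end{remark}

For the two corollaries, let $\N^*$ be the disjoint union of $\N_{\{2\}}$ and $\N_{\{3\}}$. The non-linear code below uses the change of alphabet from \cite{unach}.

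\begin{corollary}\label{main:3}
Over every finite field $\F$, the linear coding capacity of $\N^*$ equals its coding capacity, which is $1$. Every linear $(d,n)$ solution with $d\ge2$ has $n-d=\Omega(d/\log^4 d)$, uniformly in $\F$. Yet for every $d$ there is a $(d,d+2)$ solution over $\F$ if non-linear codes are allowed.
\end{corollary}
\begin{IEEEproof}
The value of $\ell$ for $\N^*$ is the larger of its values for the two components. Every characteristic lies outside $\{2\}$ or outside $\{3\}$. So the first two claims follow from Theorem~\ref{main:1}.

For $p=2,3$, let $k$ be least with $p^k\ge|\F|^d$. Then $p^k<3|\F|^d\le|\F|^{d+2}$. On the component $\N_{\{p\}}$, embed the messages in $\F_p^k$ and use the scalar solution over $\F_p$ in each coordinate. Each edge vector can be represented by $d+2$ symbols of $\F$.
\end{IEEEproof}

Das and Rai \cite{das} asked whether rings have an advantage over fields in vector linear coding. Their question concerns alphabet size. The next corollary shows an advantage in message dimension.

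\begin{corollary}\label{main:4}
Over every non-zero finite commutative ring, each linear $(d,n)$ solution of $\N^*$ with $d\ge2$ has $n-d=\Omega(d/\log^4 d)$, uniformly in the ring. For every $d$, there is a finite non-commutative ring over which $\N^*$ has a linear $(d,d+1)$ solution.
\end{corollary}
\begin{IEEEproof}
A linear code is a solution exactly when its matrices satisfy certain polynomial identities. These survive reduction modulo a maximal ideal, so the first claim follows from Corollary~\ref{main:3}.

For fixed $d$ and large $j$, Theorem~\ref{main:1} gives
\[
\ell(\N^*,\F_2,jd)\le jd+O\bigl(jd/\log(jd)\bigr)\le j(d+1).
\]
Cut the matrices of a linear $(jd,j(d+1))$ solution into $j\times j$ blocks. This is a linear $(d,d+1)$ solution over the ring of $j\times j$ binary matrices.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
The linear coding capacity can conceal a very large difference between characteristics. On a single network of capacity $1$, one characteristic needs only scalar messages, while linear codes in another need dimension $2^{\Omega(\varepsilon^{-1/4})}$ to come within $\varepsilon$ of the capacity. On the corresponding sum-network, non-linear coding does not remove this difference.

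Three questions remain. First, the exponents $1$ and $4$ in Theorem~\ref{main:1} do not match, and we do not know the true one. Second, our bound for non-linear codes uses the group structure supplied by the demand for a sum. We have not proved such a bound for ordinary networks. Third, we do not know whether linear rates over a fixed finite field can converge still more slowly, or whether their speed of convergence always admits a computable bound.

\appendices
\section{Almost Commuting Matrix Algebras}\label{app:key}
\begin{theorem}\label{key}
Let $V$ be a vector space of finite dimension $D\ge1$ over any field. For $1\le j\le N$, let $e_j,s_j$ be operators on $V$ with
\[
e_j^2=e_j,\qquad s_j^2=I,\qquad s_je_j+e_js_j=s_j.
\]
Suppose that $\rank[g,h]\le r$ whenever $g\in\{e_i,s_i\}$, $h\in\{e_j,s_j\}$ and $i\ne j$. If $r\le D/(100N^2)$, then $D\ge2^N/5$.
\end{theorem}

We use the subspace metric $\Delta(U,W)=\dim(U+W)-\dim(U\cap W)$ of \cite{kk}. If $U$ and $W$ both lie between subspaces $Y\subseteq Z$, then $\Delta(U,W)\le\dim Z-\dim Y$. In particular, adding one subspace to both $U$ and $W$ does not increase their distance. For an operator $g$, put
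\[
\mu_g(U)=\dim(U+gU)-\dim U.
\]
Then $|\mu_g(U)-\mu_h(U)|\le\rank(g-h)$.

Fix a pair $(e,s)=(e_k,s_k)$. We have $V=\ker e\oplus\im e$, and $s$ exchanges the two summands. Define
\[
\alpha U=U\cap\ker e,\qquad \beta U=eU,\qquad \gamma U=U+sU.
\]
These maps preserve inclusion, and
\begin{equation}\label{split}
\dim\alpha U+\dim\beta U=\dim U.
\end{equation}
We attach the subscript $k$ to them when the pair needs to be specified.

\begin{lemma}\label{lem:sub}
For all subspaces $U,W$ of $V$:
\begin{enumerate}
\item if $g$ commutes with $e$, then $\mu_g(\alpha U)+\mu_g(\beta U)\le\mu_g(U)$;
\item $\Delta(\gamma\alpha U,\gamma\alpha W)+\Delta(\gamma\beta U,\gamma\beta W)\le2\Delta(U,W)$;
\item both $\Delta(\gamma\alpha U,U)$ and $\Delta(\gamma\beta U,U)$ are at most $4\mu_e(U)+\mu_s(U)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Let $U^+=U+gU$. Then $\alpha U+g\alpha U\subseteq\alpha U^+$ and $\beta U+g\beta U=\beta U^+$. Apply \eqref{split} to $U^+$ and to $U$.

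2) The spaces $\alpha U$ and $\alpha W$ lie between $\alpha(U\cap W)$ and $\alpha(U+W)$, and similarly for $\beta$. So \eqref{split} gives
\[
\Delta(\alpha U,\alpha W)+\Delta(\beta U,\beta W)\le\Delta(U,W).
\]
For any $Y,Z$, passing through $Z+sY$ gives $\Delta(\gamma Y,\gamma Z)\le\Delta(Y,Z)+\Delta(sY,sZ)=2\Delta(Y,Z)$.

3) Put $Y=\alpha U$, $Z=\beta U$ and $Q=Y\oplus Z$. Then $Q\subseteq U+eU$ and $\dim Q=\dim U$, so $\Delta(Q,U)\le2\mu_e(U)$. Since $s$ is invertible, $\Delta(U,sU)=2\mu_s(U)$. Hence
\[
\Delta(Q,sQ)\le4\mu_e(U)+2\mu_s(U).
\]
On the other hand, $sQ=sZ\oplus sY$ with $sZ\subseteq\ker e$ and $sY\subseteq\im e$. Therefore
\[
\Delta(Q,sQ)=\Delta(Y,sZ)+\Delta(Z,sY)=2\Delta(Z,sY).
\]
Both $\gamma Y=Y\oplus sY$ and $\gamma Z=sZ\oplus Z$ are at distance $\Delta(Z,sY)\le2\mu_e(U)+\mu_s(U)$ from $Q$. Adding $\Delta(Q,U)$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{key}]
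To a string $f$ of $2^k$ bits, $0\le k\le N$, we attach a subspace $U_k(f)$. Let $U_0(0)=0$ and $U_0(1)=V$. If $f'$ and $f''$ are the two halves of $f$, let
\begin{equation}\label{enc}
U_k(f)=\alpha_kU_{k-1}(f')\oplus\beta_kU_{k-1}(f'').
\end{equation}
This map is monotone: changing a bit from $0$ to $1$ replaces $U_k(f)$ by a subspace that contains it. Let the bits be independent, each equal to $1$ with probability $\theta$, and write $U_k$ for the resulting random subspace.

\textit{Step 1: $U_k$ is almost invariant under the later pairs.} We claim that
\begin{equation}\label{inv}
\E\,\mu_g(U_k)\le2kr\qquad\text{for }g\in\{e_j,s_j\},\ j>k.
\end{equation}
The induction is modelled on Razborov's bound for submodular complexity measures of a random Boolean function \cite{razborov}. The case $k=0$ is clear. For $k\ge1$, put $e=e_k$ and
\[
g^\circ=ege+(I-e)g(I-e).
\]
This operator commutes with $e$. With respect to $\ker e\oplus\im e$, the operators $g-g^\circ$ and $[e,g]$ have zero diagonal blocks and the same off-diagonal blocks up to sign. Hence $g\approx_r g^\circ$.

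Since $g^\circ$ preserves both summands, $\mu_{g^\circ}$ is additive on the direct sum \eqref{enc}. The two halves of $f$ have the same distribution. So Lemma~\ref{lem:sub}, part 1), gives
\[
\E\,\mu_{g^\circ}(U_k)=\E\bigl[\mu_{g^\circ}(\alpha_kU_{k-1})+\mu_{g^\circ}(\beta_kU_{k-1})\bigr]\le\E\,\mu_{g^\circ}(U_{k-1}).
\]
Replacing $g^\circ$ by $g$ costs at most $r$ on each side, which proves \eqref{inv}.

\textit{Step 2: most bits can be decoded from $U_N$.} Given an estimate $W$ of $U_k(f)$, estimate $U_{k-1}(f')$ by $W'=\gamma_k\alpha_kW$, and $U_{k-1}(f'')$ by $W''=\gamma_k\beta_kW$. By \eqref{enc},
\[
\alpha_kU_k(f)=\alpha_kU_{k-1}(f'),\qquad\beta_kU_k(f)=\beta_kU_{k-1}(f'').
\]
Put $\nu=4\mu_{e_k}+\mu_{s_k}$. Parts 2) and 3) of Lemma~\ref{lem:sub} give, for every $W$ and $f$,
\begin{equation}\label{dec}
\Delta(W',U_{k-1}(f'))+\Delta(W'',U_{k-1}(f''))
\le2\Delta(W,U_k(f))+\nu(U_{k-1}(f'))+\nu(U_{k-1}(f'')).
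\end{equation}
By \eqref{inv}, $\E\,\nu(U_{k-1})\le10(k-1)r$.

Start with $W=U_N(f)$ and apply this rule recursively. At level $k$ we have one estimate for each of the $2^{N-k}$ blocks of length $2^k$. Let $a_k$ be the expected distance between an estimate and the true subspace, averaged over these blocks. Then $a_N=0$. The number of blocks doubles at each step, so \eqref{dec} gives $a_{k-1}\le a_k+10(k-1)r$. Thus
\[
a_0\le5N^2r\le D/20.
\]
Guess that a bit is $1$ when its estimate has dimension greater than $D/2$. A wrong guess requires distance at least $D/2$. Hence the average probability of a wrong guess is at most $1/10$, for every $\theta$.

\textit{Step 3: monotonicity bounds the dimension.} Let $h_2$ be the binary entropy function, and measure entropy in bits. Subadditivity, Fano's inequality and the concavity of $h_2$ give
\begin{equation}\label{fano}
H(f\mid U_N)\le2^Nh_2(1/10).
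\end{equation}
Let $f_{-x}$ denote all the bits other than $f_x$. Call position $x$ pivotal if, given $f_{-x}$, the two values of $f_x$ yield different subspaces. Let $\pi_x$ be the probability of this event. If $x$ is pivotal, then $f_{-x}$ and $U_N$ determine $f_x$. If it is not, they carry no information about $f_x$. By the chain rule, and since conditioning reduces entropy,
\begin{equation}\label{han}
H(f\mid U_N)\ge\sum_xH(f_x\mid f_{-x},U_N)=h_2(\theta)\sum_x(1-\pi_x).
\end{equation}
We have $h_2(1/10)<0.47$, and $h_2(\theta)>0.81$ for $1/4\le\theta\le3/4$. For such $\theta$, \eqref{fano} and \eqref{han} imply $\sum_x\pi_x\ge\frac25\,2^N$.

Finally, differentiate the product measure (the Margulis--Russo formula):
\[
\frac{\mathrm d}{\mathrm d\theta}\,\E\dim U_N
=\sum_x\E\bigl[\dim U_N(f)|_{f_x=1}-\dim U_N(f)|_{f_x=0}\bigr]\ge\sum_x\pi_x.
\]
The inequality holds because the two subspaces are nested, so their dimensions differ by at least $1$ when $x$ is pivotal. Since $0\le\E\dim U_N\le D$, integrating over $[1/4,3/4]$ gives $D\ge2^N/5$.
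\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}
\begin{IEEEproof}
Take a substitution of defect $r$ on $V=\F^d$. In the first step, $\approx$ means equality up to rank $O(r)$, with absolute constants.

\textit{Step 1: making \eqref{E1} and \eqref{E2} exact.} The space $\ker(e^2-e)$ is $e$-invariant and has codimension at most $r$. Redefine $e$ to be zero on a complement. Now $e$ is idempotent. Put $V_0=\ker e$ and $V_1=\im e$.

The relation $se+es\approx s$ shows that the diagonal blocks of $s$ have rank $O(r)$. The relation $s^2\approx I$ then shows that its off-diagonal blocks $a:V_0\to V_1$ and $b:V_1\to V_0$ satisfy $ba\approx I$ and $ab\approx I$. So $\dim V_0$ and $\dim V_1$ differ by $O(r)$. Enlarge the smaller space until the dimensions agree. Keep $e$ as the projection onto $V_1$, and extend the other operators by zero. The new total dimension $D$ satisfies $d\le D\le2d$ and $D-d=O(r)$. Replace $a$ by an isomorphism $a_*\approx a$. Then $b\approx a_*^{-1}$, and we replace $s$ by the operator with zero diagonal blocks and off-diagonal blocks $a_*,a_*^{-1}$.

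Next, keep $w$ on the invariant space $\ker(w^2-I)$, and make it the identity on a complement. Replace $\tau$ and $t$ by invertible operators within rank $O(r)$, and $\bar\tau,\bar t$ by their inverses. Now \eqref{E1} and \eqref{E2} hold exactly, while \eqref{E3} and \eqref{E4} hold up to some rank $\rho=O(r)$.

\textit{Step 2: many almost commuting pairs.} Write $\tilde x=wxw$. Let $g,h$ range over $\{e,s\}$, and put
\[
h_j=\sigma^jh\sigma^{-j},\qquad\kappa(j)=\max_{g,h}\rank[g,h_j].
\]
We claim that $\kappa(j)\le7j^2\rho$ for all $j\ge1$.

We have $\sigma^2=\tilde\tau\tau$, and $\tau\tilde\tau\approx_\rho\tilde\tau\tau$ by \eqref{E3}. Sorting the factors of $\sigma^{2m}$ takes at most $m^2$ exchanges, so
\begin{equation}\label{sort}
\sigma^{2m}\approx_{m^2\rho}\tilde\tau^m\tau^m,\qquad
\sigma^{2m}\approx_{m^2\rho}\tau^m\tilde\tau^m.
\end{equation}

\noindent\textbf{Case I}: $j=2m-1$. Since $\sigma^{-1}=\tau^{-1}w$, we have $h_j=\sigma^{2m}\tau^{-1}\tilde h\tau\sigma^{-2m}$. By \eqref{sort} and \eqref{E3},
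\[
h_j\ \approx_{2m^2\rho}\ \tilde\tau^m\tau^{m-1}\tilde h\,\tau^{1-m}\tilde\tau^{-m}\ \approx_{(m-1)\rho}\ \tilde\tau^m\tilde h\tilde\tau^{-m}.
\]
By \eqref{E3}, the last operator commutes with $g$ up to rank $(2m+1)\rho$. Hence
\[
\kappa(j)\le\bigl(2(2m^2+m-1)+2m+1\bigr)\rho\le7(2m-1)^2\rho.
\]

\noindent\textbf{Case II}: $j=2m$. By \eqref{E4}, $\tau\approx_\rho t\sigma t^{-1}$ and $h\approx_\rho tht^{-1}$. Together with \eqref{sort} and \eqref{E3}, this gives
\[
h_j\ \approx_{2m^2\rho}\ \tau^m\tilde\tau^mh\tilde\tau^{-m}\tau^{-m}\ \approx_{m\rho}\ \tau^mh\tau^{-m}\ \approx_{(2m+1)\rho}\ th_mt^{-1}.
\]
The total error is at most $6m^2\rho$. Also $g\approx_\rho tgt^{-1}$. By induction on $j$,
\[
\kappa(2m)\le\kappa(m)+2(6m^2+1)\rho\le21m^2\rho\le7(2m)^2\rho.
\]
This proves the claim.

\textit{Step 3: the bound.} Let $N$ be least with $2^N>10d$. Then $N\le6\log d$ and $D<2^N/5$. The pairs $(e_j,s_j)$, $1\le j\le N$, satisfy \eqref{E1} exactly. For $i<j$, the commutator $[g_i,h_j]$ is conjugate to $[g,h_{j-i}]$, so its rank is at most $7N^2\rho$. Theorem~\ref{key} therefore forces $7N^2\rho>D/(100N^2)$. Thus $\rho>d/(700N^4)$, and the lemma follows from $\rho=O(r)$.
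\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:Nlow}}\label{app:N}
From now on the messages are independent and uniform, and entropy is to base $|\F|$. For linear functions $Y,W$ of the messages, $H(Y\mid W)$ is the rank of $Y$ on the kernel of $W$. We prove a more general statement, which is also needed in Appendix~\ref{app:S}. Lemma~\ref{lem:Nlow} is the case $\lambda=n-d$ and $L=Y$.

\begin{lemma}\label{lem:gen}
Let each link of $\N(\Sigma)$ carry an arbitrary function of its inputs, the messages being in $\F^d$. Suppose that, for some $\lambda\ge0$:
\begin{enumerate}
\item every link has entropy at most $d+\lambda$;
\item at every terminal, the demand has conditional entropy at most $\lambda$ given the inputs;
\item for every basic link $Y$, some linear function $L$ of its inputs has $H(Y\mid L)\le\lambda$ and $H(L\mid Y)\le\lambda$.
\end{enumerate}
Then $\delta(\Sigma,\F,d)=O(\lambda)$.
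\end{lemma}
\begin{IEEEproof}
\textit{Step 1: every requirement $(Y\mid W)$ has $H(Y\mid W)\le4\lambda$.} For (R1) and (R2) this is assumed. For (R3) and (R4), let $T$ be the test link. The message $z$ is independent of $(Y,W)$. The first terminal of the test gives $I(T;z\mid W)\ge d-\lambda$, and so $H(T\mid z,W)\le2\lambda$. The second gives $H(T\mid z)\ge d-\lambda$, because the leading source of $Y$ is independent of $z$ and the trailing sources. Since $T$ is a function of $(z,Y)$,
\[
I(Y;W)=I(Y;W\mid z)\ge I(T;W\mid z)\ge d-3\lambda.
\]
Hence $H(Y\mid W)\le4\lambda$.

\textit{Step 2: normal forms.} Call two variables close if each has conditional entropy $O(\lambda)$ given the other. Replacing the variables of a requirement by close ones changes its conditional entropy by $O(\lambda)$.

Consider a basic link $Y$ with leading source $x$ and trailing sources $\bar x$, and write its linear function as $L=Rx+\bar R\bar x$. By (R1),
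\[
\dim\ker R=H(x\mid L,\bar x)=O(\lambda).
\]
Choose $Q$ with $\rank(QR-I)=O(\lambda)$, and put $Y^*=x+Q\bar R\bar x$. Then $Y^*-QL$ has rank $O(\lambda)$, so $H(Y^*\mid L)=O(\lambda)$. As $H(Y^*)=d$ and $H(L)\le d+2\lambda$, we also have $H(L\mid Y^*)=O(\lambda)$. Thus $Y^*$ is close to $Y$.

We may therefore assume that all requirements hold up to $O(\lambda)$, and that
\[
A_a=x_1-a'x_2,\qquad B_a=x_2-a''x_3,\qquad C_a=x_1-a'''x_3,\qquad G=x_1-g_2x_2-g_3x_3
\]
for some $d\times d$ matrices. By (R2), the matrices $1'$ and $1''$ have kernels of dimension $O(\lambda)$, so we may take them to be invertible. Use $1'x_2$ and $1'1''x_3$ as new coordinates in place of $x_2$ and $x_3$, and multiply each $B_a$ by $1'$. This preserves the displayed forms and makes $1'=1''=I$.

\textit{Step 3: reading off the equations.} Let $\approx$ mean equality up to rank $O(\lambda)$. On the common kernel of $A_a$ and $B_b$, the link $C_c$ equals $(a'b''-c''')x_3$. So (R3) gives $a'\approx a'''\approx a''$ for every $a$, and $c'\approx a'b'$ for every equation $c=ab$.

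For an equation $c=a+b$, the three requirements of (R4) give, in the same way,
\[
a'\approx g_2,\qquad b'''\approx g_3,\qquad c'''\approx g_2+g_3.
\]
Hence $c'\approx a'+b'$. The substitution $a\mapsto a'$ therefore has defect $O(\lambda)$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:Slow}}\label{app:S}
For random variables $X,Z$ in $\F_p^m$, the entropic Ruzsa distance is
\[
\mathrm d[X;Z]=H(\hat X-\hat Z)-\tfrac12H(X)-\tfrac12H(Z),
\]
where $\hat X,\hat Z$ are independent copies of $X,Z$. It is symmetric and non-negative, and it satisfies the triangle inequality \cite[Appendix~A]{ggmt}. Let $U_K$ be uniform on a subspace $K$. We use the entropic polynomial Freiman--Ruzsa theorem in the following form.

\begin{theorem}[Theorem 1.3, \cite{ggmt}]\label{pfr}
There is an absolute constant $C$ such that, for every prime $p$, every $m$, and all random variables $X,Z$ in $\F_p^m$, some subspace $K$ satisfies
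\[
\max\bigl(\mathrm d[X;U_K],\,\mathrm d[Z;U_K]\bigr)\le Cp^3\,\mathrm d[X;Z].
\]
\end{theorem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Slow}]
Put $\lambda=n-d+\eta d+1$. Every link has entropy at most $d+\lambda$. By Fano's inequality, the total sum has conditional entropy at most $\lambda$ given the inputs of any terminal.

\textit{Step 1: removing the second stage.} Consider a terminal which, before the second stage, had inputs $W$ and demanded the sum $\xi$ of the sources in $J$. Let $M$ be its added link, let $\zeta$ be the sum of the sources outside $J$, and let $\mathbf x$ be the list of the seven messages other than $y$.

The pair $(M,\zeta)$ is independent of the sources in $J$, so the checking terminal gives $H(\zeta\mid M)\le\lambda$. It follows that $H(\xi\mid W,M)\le2\lambda$. It also follows that $H(y\mid M,\mathbf x)\le\lambda$. Hence $H(M\mid\mathbf x)\ge d-\lambda$ and $I(M;\mathbf x)\le2\lambda$. Both $\xi$ and $W$ are functions of $\mathbf x$, so
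\begin{equation}\label{unmask}
H(\xi\mid W)\le H(\xi\mid W,M)+I(M;\mathbf x)\le4\lambda.
\end{equation}

\textit{Step 2: basic links are nearly linear.} Let $Y$ be a basic link with $k\le3$ inputs. Collect them in a vector $X\in\F_p^{kd}$, and collect their primed copies in $X'$. By \eqref{unmask}, each of the $k$ blocks of $X+X'$ has conditional entropy at most $4\lambda$ given $Y$, $Y'$ and the $k-1$ relevant links $S_i$. Hence
\[
H(X+X'\mid Y,Y')\le(k-1)(d+\lambda)+4k\lambda.
\]
On the other hand, $H(X\mid Y)$ and $H(X'\mid Y')$ are at least $(k-1)d-\lambda$.

Let $X_\omega$ denote $X$ conditioned on $Y=\omega$, and define $X'_{\omega'}$ likewise. The pairs $(X,Y)$ and $(X',Y')$ are independent. Averaging over the distributions of $Y$ and $Y'$ gives
\[
\E_{\omega,\omega'}\,\mathrm d[X_\omega;-X'_{\omega'}]
=H(X+X'\mid Y,Y')-\tfrac12H(X\mid Y)-\tfrac12H(X'\mid Y')\le15\lambda.
\]
Fix $\omega'$ such that $Z=-X'_{\omega'}$ has $\E_\omega\,\mathrm d[X_\omega;Z]\le15\lambda$. Some $\omega$ then has $\mathrm d[X_\omega;Z]\le15\lambda$, so Theorem~\ref{pfr} provides a subspace $K$ with $\mathrm d[Z;U_K]=O_p(\lambda)$. By the triangle inequality,
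\begin{equation}\label{near}
\E_\omega\,\mathrm d[X_\omega;U_K]=O_p(\lambda).
\end{equation}

Let $L$ be the image of $X$ in the quotient by $K$. Subtracting an independent copy of $U_K$ makes a variable uniform on each coset of $K$. Therefore the left side of \eqref{near} equals
\[
H(L\mid Y)+\tfrac12\bigl(\dim K-H(X\mid Y)\bigr).
\]
Now $\dim K=kd-H(L)$ and $H(X\mid Y)=kd-H(Y)$. So this expression is
\[
H(L\mid Y)+\tfrac12\bigl(H(Y)-H(L)\bigr)=\tfrac12\bigl(H(L\mid Y)+H(Y\mid L)\bigr).
\]
Thus both conditional entropies are $O_p(\lambda)$.

Together with \eqref{unmask}, this shows that the links of $\N(\Sigma)$ inside $\Sn(\Sigma)$ satisfy the hypotheses of Lemma~\ref{lem:gen}, with $O_p(\lambda)$ in place of $\lambda$. That lemma gives $\delta(\Sigma,\F_p,d)=O_p(\lambda)$.
\end{IEEEproof}

\end{document}
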